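\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\For}{\mathrm{For}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Probe Complexity of Nonlinear Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear graph Laplacian assigns to each edge of a weighted graph a current--voltage law with slopes between $1/k$ and $k$. We ask how many oracle calls to these laws a randomized algorithm needs in order to estimate the resistance between two vertices, when the weighted graph is known. For $n$ vertices and relative error $\epsilon$, the worst-case answer is $(\log n)^{\Theta(\log(1/\epsilon))}$. This holds for every fixed $k>1$, all large $n$, and $2^{-(\log n)^{0.99}}\le\epsilon\le\epsilon_0(k)$, where the constants in the exponent depend on $k$. The upper bound makes no assumption on expansion, degrees or weights. It combines the localization of electrical flows with multilevel sampling. The lower bound holds even if every law has at most two slopes. It comes from a resistor network that evaluates a recursively composed Forrelation problem while losing only a constant factor of its signal at each level.
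\end{abstract}

\section{Introduction}

Fast solvers for Laplacian systems \cite{ST,KOSZ} treat a graph as a network of linear resistors. Friedman and Landsberg \cite{FL} extended one of these solvers to networks in which each edge obeys its own nonlinear law, with slopes between $1/k$ and $k$. Their input has two parts: an explicit weighted graph, and an oracle for the law of each edge. This separation suggests a question. Suppose that we want only one number, such as the voltage that a unit current produces between two terminals. How many of the laws do we have to look at? The graph alone determines this voltage up to a factor of $k$. Doing better seems to require a global computation, since the operating point of each edge can depend on the laws of all the others.

We show that for fixed $k$ and fixed relative error $\epsilon$, polylogarithmically many oracle calls suffice on every graph. More precisely, a randomized algorithm succeeds with $(k\log n)^{O(k^2\log(k/\epsilon))}$ calls. One might expect a better analysis to remove the dependence on $n$, or at least to move $\epsilon$ out of the exponent. We show that neither is possible. For every fixed $k>1$, the worst-case number of calls is
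\[
(\log n)^{\Theta(\log(1/\epsilon))}=(1/\epsilon)^{\Theta(\log\log n)},
\]
provided that $n$ is large and $2^{-(\log n)^{0.99}}\le\epsilon\le\epsilon_0(k)$.

The two bounds have a common explanation. Only $O(\log(1/\epsilon))$ rounds of interaction between edges affect the answer. The cost of sampling one round depends on how much cancellation it contains, and in a graph the cancellation is at most polylogarithmic in $n$. Conversely, a box in a lattice of dimension about $d$ can apply a $d\times d$ Hadamard matrix to its inputs, using $\exp(O(d\log d))$ vertices. Nonlinear edges can round the result to a bit, and this lets us nest $\Omega(\log(1/\epsilon))$ such boxes.

\section{Related Work}

Our model is that of \cite{FL}, whose solver is based on the cycle updates of Kelner et al.\ \cite{KOSZ}. Broad classes of convex flow problems can now be solved in almost linear time \cite{CKLPPS}. These algorithms compute a whole solution, and sparsifiers \cite{SS,JLLS} must keep at least $n-1$ edges. Sublinear algorithms for one coordinate or one resistance of a linear system \cite{AKP,CWY} depend on a spectral gap. They also pay for exploring the graph, which can require $\Omega(n)$ queries when there is no gap \cite{CCP}. Query bounds have also been studied for random conductances on a lattice \cite{Mourrat}, and for quantum algorithms on linear networks \cite{IJ}. For the present problem we know of no earlier bound that is sublinear in $n$ on all graphs.

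Our upper bound combines three existing tools. The first is iteration against a linear reference medium, as used for composites \cite{MS}. The second is the localization theorem of Schild, Rao and Srivastava \cite{SRS}, recently sharpened by Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}. We use it to control a sampling step of von Neumann--Ulam type \cite{ForsytheLeibler}. The third is the multilevel Picard method of E, Hutzenthaler, Jentzen and Kruse \cite{EHJK}, which Beck et al.\ \cite{BJKK} adapted to contractive fixed-point equations.

Our lower bound reduces from the Forrelation problem \cite{AA}, using the composition theorem of Gavinsky, Lee, Santha and Sanyal \cite{GLSS}. The new part is the network that carries out the reduction. Its design borrows from the theory of composites \cite{Milton} the principle that a large periodic medium solves a small averaged problem.

\section{Model and Probes}

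Let $G=(V,E,w)$ be a connected simple graph with positive weights and at most $n$ vertices, where $n\ge4$. Orient the edges arbitrarily and write $(Bx)_e=x_i-x_j$ for $e=(i,j)$. Put $W=\operatorname{diag}(w)$, so that $L_0=B^TWB$ is the ordinary Laplacian. We write $\|\cdot\|$ for the Euclidean or spectral norm, and set
\[
\|g\|_w^2=\sum_e w_eg_e^2,\qquad \|b\|_*^2=b^TL_0^+b .
\]

A function has \emph{slopes in} an interval if all its difference quotients lie in that interval. A \emph{law} is an odd function $h_e:\R\to\R$ with slopes in $[1/k,k]$. The nonlinear Laplacian is
\[
Lx=B^TW\,h(Bx),
\]
where $h$ applies $h_e$ to coordinate $e$. If $\sum_i b_i=0$, then $Lx=b$ is the stationarity condition of a function that is strongly convex modulo constants. It therefore has a solution $x^*$, unique up to a constant. When $b=\mathbf 1_s-\mathbf 1_t$ we call $x^*_s-x^*_t$ the \emph{resistance} between $s$ and $t$. In \cite{FL} it is also assumed that $vh_e'(v)$ is increasing. Our upper bound does not need this, and the laws in our lower bound satisfy it.

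An algorithm knows $G$, $k$ and $b$. A \emph{probe} evaluates one law at one point. Let $Q_k(n,\epsilon)$ be the least $Q$ with the following property: for every $G,s,t$ there is a randomized algorithm that makes at most $Q$ probes and, for every choice of laws, returns the resistance within relative error $\epsilon$ with probability at least $2/3$.

\section{Contraction}

We treat the more general task of estimating $c^Tx^*$, where $\sum_i c_i=0$. Define
\[
\Pi=W^{1/2}BL_0^+B^TW^{1/2},\quad q=W^{1/2}BL_0^+b,\quad p=W^{1/2}BL_0^+c,\quad u=W^{1/2}Bx^* .
\]
The matrix $\Pi$ is the orthogonal projection onto the range of $W^{1/2}B$. We have $\|q\|=\|b\|_*$, $\|p\|=\|c\|_*$ and $c^Tx^*=\ip pu$. Only $u$ depends on the laws. Let
\[
\hat h_e(v)=\sqrt{w_e}\,h_e(v/\sqrt{w_e}),\qquad \gamma=\frac{2k}{k^2+1},\qquad \Gamma_e(v)=v-\gamma\hat h_e(v).
\]
Evaluating $\Gamma_e$ costs one probe.

\begin{lemma}\label{lem:contraction}
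Each $\Gamma_e$ vanishes at $0$ and is $\rho$-Lipschitz, where $\rho^2\le1-1/k^2$. Moreover
\[
u=\gamma q+\Pi\Gamma(u),\qquad \|u\|\le k\|b\|_*,\qquad b^Tx^*\ge\|b\|_*^2/k .
\]
\end{lemma}

\begin{proof}
The slopes of $\Gamma_e$ lie in $[-\rho,\rho]$ for $\rho=(k^2-1)/(k^2+1)$, and $1-\rho^2=4k^2/(k^2+1)^2\ge1/k^2$. The equation $Lx^*=b$ gives $\Pi\hat h(u)=q$. Together with $\Pi u=u$, this gives the fixed-point equation and the identity
\[
b^Tx^*=\ip qu=\ip{\hat h(u)}u .
\]
The right side is at least $\|u\|^2/k$, so $\|u\|\le k\|q\|$. It is also at least $\|\hat h(u)\|^2/k\ge\|q\|^2/k$.
\end{proof}

\section{Localization}

To use the fixed-point equation with few probes, we must apply $\Pi$ by sampling. The variance is governed by the matrix $|\Pi|$ of absolute values of its entries.

\begin{theorem}[Schild, Rao and Srivastava {\cite[Theorem 1.5]{SRS}}]\label{thm:srs}
For every weighted graph on $n$ vertices, the spectral norm of $|\Pi|$ is $O(\log^2n)$.
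\end{theorem}

Fix a number $\Lambda=O(\log^2n)$ strictly larger than this norm. Then $\Lambda>1$, because $\|\Pi\|=1$.

\begin{lemma}\label{lem:sampling}
There is a stochastic matrix $P$ with the same support as $\Pi$ such that, for every edge $e'$,
\[
\sum_{e:\,\Pi_{ee'}\ne0}\Pi_{ee'}^2/P_{ee'}\le\Lambda^2 .
\]
\end{lemma}

\begin{proof}
The vector $\pi=(I-|\Pi|/\Lambda)^{-1}\mathbf 1=\sum_{i\ge0}(|\Pi|/\Lambda)^i\mathbf 1$ is positive and satisfies $|\Pi|\pi\le\Lambda\pi$ entrywise. Set $P_{ee'}=|\Pi_{ee'}|\pi_{e'}/(|\Pi|\pi)_e$. The denominator is positive since $\Pi_{ee}>0$. By the symmetry of $\Pi$, the sum in the statement is
\[
\sum_e|\Pi_{ee'}|\frac{(|\Pi|\pi)_e}{\pi_{e'}}\le\Lambda\frac{(|\Pi|\pi)_{e'}}{\pi_{e'}}\le\Lambda^2 . \qedhere
\]
\end{proof}

\section{Multilevel Estimates}

We now estimate individual coordinates of $u$. Following \cite{EHJK,BJKK}, we sample differences of successive iterates, and spend fewer samples on the later ones. Put $M=\lceil20k^2\Lambda^2\rceil$. Define randomized procedures by $X_0(e)=0$ and, for $j\ge1$,
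\begin{equation}\label{eq:mlp}
X_j(e)=\gamma q_e+\sum_{i=1}^{j-1}\frac1{M^{j-i}}\sum_{a=1}^{M^{j-i}}
\frac{\Pi_{ee'}}{P_{ee'}}\Big[\Gamma_{e'}\big(X_i(e')\big)-\Gamma_{e'}\big(X_{i-1}(e')\big)\Big].
\end{equation}
In each summand $e'$ is drawn afresh from row $e$ of $P$, and all recursive calls use fresh randomness.

\begin{lemma}\label{lem:multilevel}
Let $\alpha=1-1/(2k^2)$. A call to $X_j(e)$ makes fewer than $(4M)^j$ probes, and
\[
\mathcal E_j:=\sum_e\E\,(X_j(e)-u_e)^2\le\alpha^j\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Both claims hold for $j=0$, and we use induction. The number of probes is at most
\[
\sum_{i=1}^{j-1}M^{j-i}\cdot2(4M)^i<(4M)^j .
\]

The expectations in \eqref{eq:mlp} telescope, giving $\E X_j=\gamma q+\Pi\,\E\Gamma(X_{j-1})$. Lemma~\ref{lem:contraction} and Jensen's inequality then yield
\[
\|\E X_j-u\|^2\le\rho^2\mathcal E_{j-1}\le(1-1/k^2)\,\alpha^{j-1}\|u\|^2 .
\]
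The summands in \eqref{eq:mlp} are independent. Bounding their variances by their second moments and applying Lemma~\ref{lem:sampling}, we obtain
\[
\sum_e\operatorname{Var}X_j(e)\le\sum_{i=1}^{j-1}\frac{2\Lambda^2(\mathcal E_i+\mathcal E_{i-1})}{M^{j-i}}
\le\frac{4\Lambda^2}{M\alpha-1}\,\alpha^{j-1}\|u\|^2
\le\frac{\alpha^{j-1}\|u\|^2}{2k^2}.
\]
The last step uses $\alpha\ge1/2$, so that $M\alpha-1\ge8k^2\Lambda^2$. Adding the squared bias and the variance completes the induction.
\end{proof}

\section{Cells}

The next four sections develop the lower bound. Fix $k>1$ and put
\[
\delta=\min\{10^{-10},\,1-1/k\},\qquad \eta=10^{-4},\qquad \sat_\beta(v)=\max\{-\beta,\min\{\beta,v\}\}.
\]
A \emph{basic law} is a function $v-\delta\sat_\beta(v)$ with threshold $0\le\beta\le\infty$. It has slope $1-\delta$ inside the threshold and slope $1$ outside it, like the first example in \cite{FL}. The linear laws $v$ and $(1-\delta)v$ are basic.

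For now we allow batteries, which will be removed in Section~\ref{sec:batteries}. A \emph{network} is a connected weighted multigraph in which each oriented edge has a basic law $h_e$ and a \emph{battery} $\phi_e\in\R$. Under a potential $x$, the edge carries current $w_eh_e((Bx)_e+\phi_e)$. The \emph{battery energy} of the network is $\|\phi\|_w^2$. Its \emph{size} is the maximum of $2$, the number of edges, and all the numbers $w_e$, $1/w_e$ and $|\phi_e|$.

Given terminals $s,t$, let $H(v)$ be the current sent from $s$ to $t$ when $x_s-x_t=v$ and current is conserved at all other vertices. We call the network a \emph{cell} if $H$ has slopes in $[1-\delta,1]$. The function $H$ is its \emph{characteristic}, and $-H(0)$ is its \emph{output}. Multiplying all batteries and thresholds by $\lambda>0$ changes $H(v)$ to $\lambda H(v/\lambda)$. This \emph{rescaling} multiplies the output by $\lambda$ and the battery energy by $\lambda^2$.

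We use two elementary cells, each made of two parallel edges of weight $1/2$. In both, the second edge has the identity law.
\begin{itemize}
\item In a \emph{kink cell} the first edge has threshold $\beta$, and the batteries are $\phi$ and $-\phi$. The characteristic is $v-\frac\delta2\sat_\beta(v+\phi)$ and the battery energy is $\phi^2$.
\item In a \emph{bit cell} for $\sigma\in\{\pm1\}$ the batteries are $4/\delta$ and $2-4/\delta$. The first law is $(1-\delta)v$ if $\sigma=1$, and $v$ if $\sigma=-1$. The output is $\sigma$ and the battery energy is at most $16/\delta^2$.
\end{itemize}

A cell whose weights are multiplied by $w_e$ behaves like a single edge carrying current $w_eH(v)$. We can therefore use cells as the edges of a larger graph.

\begin{lemma}\label{lem:assembly}
Take a connected weighted multigraph with ordinary effective conductance $C$ between $s$ and $t$. Replace each edge $e$, as above, by a cell with characteristic $H_e$.
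\begin{enumerate}
\item[(a)] The terminal current, as a function of the terminal voltage, has slopes in $[(1-\delta)C,C]$.
\item[(b)] Let $f$ be the vector of currents at terminal voltage $0$. Let $\tilde x$ be any potential vanishing at $s$ and $t$, and let $\tilde f$ be any flow conserved at all other vertices. Put $\mu_e=\tilde f_e/w_e-H_e((B\tilde x)_e)$. Then $\|W^{-1}(f-\tilde f)\|_w\le3\|\mu\|_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference of two equilibria is an equilibrium of a linear network whose conductances are difference quotients of the functions $w_eH_e$. These lie in $[(1-\delta)w_e,w_e]$, so (a) follows from Rayleigh monotonicity.

For (b), let $x$ be the true potential with $x_s=x_t=0$, and put $\Delta=B(x-\tilde x)$. Conservation gives $\ip{f-\tilde f}\Delta=0$. Hence
\[
\tfrac12\|\Delta\|_w^2\le\sum_ew_e\big[H_e((Bx)_e)-H_e((B\tilde x)_e)\big]\Delta_e=\sum_ew_e\mu_e\Delta_e ,
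\]
and $\|\Delta\|_w\le2\|\mu\|_w$. Finally, $|f_e-\tilde f_e|/w_e\le|\Delta_e|+|\mu_e|$.
\end{proof}

\section{Gates}

A \emph{gate} on $D$ inputs is a function
\[
F(\xi)=\frac1J\sum_{j=1}^J\sat_\beta\Big(\frac{\ip{a_j}\xi}\nu+\theta_j\Big),
\]
where $a_j\in\Z^D$, $J\le2D$, $\sqrt{D/2}\le\nu\le\sqrt D$, $0<\beta\le20$, $|\theta_j|\le20$, and
\begin{equation}\label{eq:frame}
\frac1J\sum_{j=1}^J\ip{a_j}y^2\le400\|y\|^2\qquad\text{for all }y\in\R^D .
\end{equation}
By Cauchy--Schwarz, a gate is $(20/\nu)$-Lipschitz. The next lemma realizes any gate by a network. Its essential feature is that the battery energy grows by a factor independent of $D$.

\begin{lemma}\label{lem:gate}
Let $F$ be a gate. Suppose that $D$ cells have outputs $\xi_1,\dots,\xi_D$ with $\|\xi\|\le20\nu$, sizes at most $Z$, and battery energies at most $\cB$, where $\cB\ge1$. Copies of them can be wired with fixed cells into a cell that has
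\begin{itemize}
\item output within $\eta$ of $F(\xi)$,
\item battery energy at most $24\cB/\delta^3$, and
\item size at most $Z\exp(O_k(D\log 2D))$.
\end{itemize}
The wiring, including all scale factors, depends only on $F$ and $\delta$.
\end{lemma}

\begin{proof}
Let $H_1,\dots,H_D$ be the characteristics of the input cells. Extend the list of vectors by $a_{J+j}=-a_j$, and for $1\le j\le J$ define
\[
K_j(v)=v-\tfrac\delta2\sat_{\nu\beta}(v+\nu\theta_j),\qquad K_{J+j}(v)=v .
\]
These are the characteristics of a kink cell and of a plain edge. Put $\omega=\delta/J$. Sums over $j$ now run from $1$ to $2J$. We write $\operatorname{poly}(D)$ for a quantity bounded by a fixed polynomial in $D$. For instance, \eqref{eq:frame} gives $A:=\max_j\|a_j\|_1\le30D$.

\medskip\noindent\emph{The averaged problem.}
Consider the following equations for $y\in\R^D$:
\begin{equation}\label{eq:averaged}
H_i(y_i)+\sum_ja_{ji}I_j=0\quad(1\le i\le D),\qquad\text{where } I_j=\omega K_j(\ip{a_j}y).
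\end{equation}
They are the stationarity conditions of a strongly convex function, so they have a solution. The matrix with rows $a_1,\dots,a_{2J}$ has norm at most $20\sqrt{2J}$. Hence the vector $(I_j)$ has norm at most $20\omega\sqrt{2J}(\|y\|+\nu)$, and
\[
\Big\|\sum_jI_ja_j\Big\|\le800\,\delta(\|y\|+\nu).
\]
Since $|H_i(y_i)-y_i+\xi_i|\le\delta|y_i|$, it follows that
\[
\|y-\xi\|\le801\,\delta(\|y\|+\nu)\le801\,\delta(\|y-\xi\|+21\nu).
\]
Thus $\|y-\xi\|\le2\cdot10^{-6}\nu$. In particular $\|y\|$ and all $|I_j|$ are $\operatorname{poly}(D)$. The linear terms in $\sum_jI_j$ cancel in pairs, so
\begin{equation}\label{eq:signal}
|F(y)-F(\xi)|\le\eta/2,\qquad \sum_jI_j=-\frac{\delta^2\nu}2F(y).
\end{equation}

\medskip\noindent\emph{The graph.}
Let $\ell\ge60D$ be an integer to be chosen, $T=\ell^3$, and $\Omega=\{1,\dots,\ell\}^D$. Take vertices $(z,\tau)$ for $z\in\Omega$ and $0\le\tau\le T$. Merge layer $0$ into a terminal $s$ and layer $T$ into a terminal $t$. Include the following edges whenever both endpoints exist, where $\mathbf e_i$ is the $i$th unit vector.
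\begin{itemize}
\item For $0<\tau<T$, an \emph{input edge} from $(z+\mathbf e_i,\tau)$ to $(z,\tau)$, with weight $1$ and characteristic $H_i$.
\item For $0\le\tau<T$, a \emph{cross edge} from $(z,\tau)$ to $(z-a_j,\tau+1)$, with weight $\omega$ and characteristic $K_j$.
\end{itemize}
The number $N_j$ of cross edges of type $j$ between consecutive layers satisfies $(1-A/\ell)\ell^D\le N_j\le\ell^D$. The list $(a_j)$ is symmetric under negation, so each nonterminal vertex has equal weight to the next and the previous layer. Therefore $\tau$ is harmonic for the ordinary Laplacian, and the ordinary effective conductance is
\begin{equation}\label{eq:conductance}
C=\frac\omega T\sum_jN_j\in\Big[\frac{\delta\ell^D}T,\frac{2\delta\ell^D}T\Big].
\end{equation}

\medskip\noindent\emph{An approximate equilibrium.}
Put $\tilde x(z,\tau)=\ip yz$ for $0<\tau<T$, and $\tilde x=0$ at the terminals. For each $j$ and each $z$ with $z,z-a_j\in\Omega$, send current $I_j$ along the following path from $s$ to $t$. From $(z,\tau)$ take the cross edge of type $j$ to $(z-a_j,\tau+1)$. Unless this is $t$, move to $(z,\tau+1)$ along input edges, correcting the coordinates in the order $1,\dots,D$, and repeat. The path stays in the box. Let $\tilde f$ be the sum of these path flows, and define $\mu$ as in Lemma~\ref{lem:assembly}(b).

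A cross edge that avoids the terminals has trial voltage $\ip{a_j}y$ and trial current $I_j$, so $\mu_e=0$. An input edge in direction $i$ has trial voltage $y_i$. If it is farther than $A$ from the sides of the box, exactly $|a_{ji}|$ paths of type $j$ use it. They run against its orientation if $a_{ji}>0$ and along it if $a_{ji}<0$. Its trial current is then $-\sum_ja_{ji}I_j$, and $\mu_e=0$ by \eqref{eq:averaged}.

There are at most $T\ell^{D-1}\operatorname{poly}(D)$ other input edges, and each has $|\mu_e|\le\sum_j|a_{ji}I_j|=\operatorname{poly}(D)$. The cross edges at the terminals have total weight at most $4\delta\ell^D$, and each has $|\mu_e|\le\ell\operatorname{poly}(D)$. Since $T=\ell^3$,
\[
\|\mu\|_w^2\le T\ell^{D-1}\operatorname{poly}(D).
\]

Let $I$ be the true terminal current at terminal voltage $0$. It crosses each of the $T$ gaps between layers, and the cross edges have total weight at most $2\delta T\ell^D$. By Cauchy--Schwarz and Lemma~\ref{lem:assembly}(b),
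\[
\Big|I-\sum_jN_jI_j\Big|=\frac1T\Big|\sum_{e\text{ cross}}(f_e-\tilde f_e)\Big|
\le\frac3T\sqrt{2\delta T\ell^D}\,\|\mu\|_w\le\ell^{D-1/2}\operatorname{poly}(D).
\]
Replacing each $N_j$ by $\ell^D$ adds an error of at most $\ell^{D-1}\operatorname{poly}(D)$. By \eqref{eq:signal}, we can choose $\ell$ polynomial in $D/\delta$ so that $-2I/(\delta^2\nu\ell^D)$ is within $\eta$ of $F(\xi)$.

\medskip\noindent\emph{Normalization.}
Divide all weights by $C$, which gives a cell by Lemma~\ref{lem:assembly}(a). Then rescale by $\lambda=2C/(\delta^2\nu\ell^D)$. The output becomes $-\lambda I/C$, which is within $\eta$ of $F(\xi)$. Before these two operations the battery energy was at most
\[
T\ell^D(D\cB+400\delta\nu^2)\le3T\ell^D\nu^2\cB .
\]
They multiply it by $\lambda^2/C$, which is at most $8/(\delta^3\nu^2\ell^DT)$ by \eqref{eq:conductance}. This proves the energy bound. The number of cells used, the sizes of the fixed cells, and the scale factors and their reciprocals are all at most $\exp(O_k(D\log2D))$. This proves the size bound.
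\end{proof}

\section{Forrelation}

Let $d\ge4$ be a power of $4$, and let $\mathsf H$ be the $d\times d$ Walsh--Hadamard matrix with entries $\pm1$. For $\sigma,\sigma'\in\{\pm1\}^d$ put
\[
\zeta=\mathsf H\sigma/\sqrt d,\qquad \operatorname{forr}(\sigma,\sigma')=\frac1d\sum_{j=1}^d\sigma'_j\zeta_j .
\]
The partial function $\For_d$ equals $1$ when $\operatorname{forr}\ge3/5$, and $-1$ when $|\operatorname{forr}|\le1/100$. Write $\mathsf R$ for randomized query complexity with error $1/3$. A composition of partial functions is defined on the inputs for which all inner and outer promises hold.

\begin{theorem}[Aaronson and Ambainis {\cite[Theorem 1]{AA}}]
$\mathsf R(\For_d)=\Omega(\sqrt d/\log d)$.
\end{theorem}

\begin{theorem}[Gavinsky et al.\ {\cite[Corollary 1]{GLSS}}]
For partial Boolean functions $f$ and $g$, where $g$ is applied to disjoint blocks of variables, $\mathsf R(f\circ g)=\Omega\big(\mathsf R(f)\sqrt{\mathsf R(g)}\big)$.
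\end{theorem}

The second result is stated in \cite{GLSS} with error $4/9$ for $f$. For a partial Boolean function this changes only the absolute constant. Let $\For_d^r$ be the composition of $\For_d$ along a complete $2d$-ary tree of depth $r$. By induction, for all $d$ above an absolute constant and all $r\ge1$,
\begin{equation}\label{eq:hard}
\mathsf R(\For_d^r)\ge d^{r/5}.
\end{equation}

\begin{lemma}\label{lem:forrelation}
For $r\ge1$ and every valid input to $\For_d^r$, there is a cell whose output is within $\eta$ of the value of $\For_d^r$. Its battery energy is at most $\delta^{-10r}$ and its size is $\exp(O_k(rd\log d))$. Its graph, weights and batteries do not depend on the input, and each law depends on at most one input bit.
\end{lemma}

\begin{proof}
Define
\[
\psi(v,g)=\sat_{10}(v+10g-10)+\sat_{10}(-v+10g+10)+\sat_{10}(-10g).
\]
For $g=\pm1$, the function $\psi(v,g)-gv$ vanishes on $[-10,10]$ and is $3$-Lipschitz in $v$. Its absolute value is therefore at most $3(|v|-10)_+\le3v^2/40$. Set
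\[
F(\sigma,\sigma')=\frac1{3d}\sum_{j=1}^d\psi(\zeta_j,\sigma'_j).
\]
This is a gate with $D=2d$, $J=3d$ and $\nu=\sqrt d$. Its integer vectors are $(\pm\mathsf H_j,10\sqrt d\,\mathbf e_j)$ and $(0,-10\sqrt d\,\mathbf e_j)$, where $\mathsf H_j$ is row $j$ of $\mathsf H$. At $(y,y')$, the left side of \eqref{eq:frame} equals $\frac23\|y\|^2+100\|y'\|^2$.

On Boolean inputs $\|\zeta\|^2=d$, so $|3F-\operatorname{forr}|\le3/40$. Thus $F\ge0.175$ when $\For_d=1$, and $F\le0.029$ when $\For_d=-1$. Changing every input by at most $\eta$ changes $F$ by at most $20\sqrt2\,\eta<0.003$.

Suppose now that $2d$ cells have outputs within $\eta$ of the bits of a valid input to $\For_d$. Lemma~\ref{lem:gate} gives a cell whose output $\xi$ satisfies $|\xi|\le11$, with $\xi\ge0.17$ if $\For_d=1$ and $\xi\le0.04$ otherwise. Apply Lemma~\ref{lem:gate} again, to the one-input gate $\sat_1(20\xi-2)$ with $\nu=1$. This gate takes exactly the value $\For_d$, so the new output is within $\eta$ of that value.

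Start from bit cells and repeat this construction at each level of the tree. The battery energy is at most $(16/\delta^2)(24/\delta^3)^{2r}\le\delta^{-10r}$, and the size bound follows from Lemma~\ref{lem:gate}. The input affects only the first law in each copy of a bit cell.
\end{proof}

\section{Removing the Batteries}\label{sec:batteries}

For a basic law let $\Psi_e(v)=\int_0^vh_e$. This function is convex and satisfies $v^2/4\le\Psi_e(v)\le v^2/2$. The \emph{co-energy} of a network with batteries $\phi$ is
\[
\cC(\phi)=\min_x\sum_ew_e\Psi_e\big((Bx)_e+\phi_e\big).
\]
Since $h_e$ has slopes at most $1$, we have $h_e^2\le2\Psi_e$, and so $\sqrt{2\Psi_e}$ is $1$-Lipschitz. By the triangle inequality,
\begin{equation}\label{eq:lipschitz}
\big|\sqrt{2\cC(\phi)}-\sqrt{2\cC(\phi')}\big|\le\|\phi-\phi'\|_w .
\end{equation}
We can imitate all the batteries by a single applied voltage. To do so we stack many copies of the network, and let each edge climb through the stack by an amount proportional to its battery.

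\begin{lemma}\label{lem:cover}
For every network of size at most $Z$ there are numbers $v^*,T>0$ and a two-terminal network $G^*$, with no batteries and $Z^{O(1)}$ edges, such that
\[
|\cC^*/T-\cC(\phi)|\le0.1 .
\]
Here $\cC^*$ is the co-energy of $G^*$ minimized over potentials with terminal voltage $v^*$. Each law of $G^*$ is the identity or a copy of a specified law of the original network. All other data, including $v^*$ and $T$, are independent of the laws.
\end{lemma}

\begin{proof}
We may assume that $Z$ is large. Put $\kappa=Z^{-4}$ and round each battery to $\kappa n_e$ with $n_e\in\Z$. Also add a loop with weight $1$, the identity law and $n_e=1$. The battery vector moves by $O(Z^{-3})$ in $\|\cdot\|_w$, and $\|\phi\|_w\le Z^2$. By \eqref{eq:lipschitz}, $\cC$ changes by $O(1/Z)$. From now on $\phi$ denotes the new batteries. Let $A=\max_e|n_e|=Z^{O(1)}$, and let $T>2A$ be an integer to be chosen.

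Take the vertex set $V\times\Z$. For each edge $e=(i,j)$ and each $\tau\in\Z$, join $(i,\tau)$ to $(j,\tau-n_e)$, with weight $w_e$ and law $h_e$. Merge the levels $\tau\ge T$ into $s^*$ and the levels $\tau\le0$ into $t^*$, and delete loops. This is $G^*$. The copies of the added loop form a path from $s^*$ to $t^*$ through all copies of one vertex. Since the original network is connected, so is $G^*$. Put $v^*=\kappa T$.

For the upper bound, let $x$ attain $\cC(\phi)$ and vanish at some vertex. Since $\|Bx+\phi\|_w^2\le4\cC(\phi)=Z^{O(1)}$, connectivity gives $\|x\|_\infty=Z^{O(1)}$. Use the potential $x_i+\kappa\tau$ on the levels $0<\tau<T$, with $0$ at $t^*$ and $v^*$ at $s^*$. Fewer than $T$ copies of $e$ avoid the terminals, and each has voltage $(Bx)_e+\phi_e$. At most $2A$ copies touch a terminal, and each has voltage at most $\|x\|_\infty+\kappa A$ in absolute value. Hence
\[
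\cC^*\le T\cC(\phi)+Z^{O(1)},
\]
where the exponent does not depend on $T$.

For the lower bound, take any potential $Y$ on $G^*$ with these terminal values. Regard it as a function on $V\times\Z$ that equals $0$ for $\tau\le0$ and $\kappa T$ for $\tau\ge T$. Let $\bar x_i$ be the average of $Y(i,\tau)$ over the $T'=T+2A$ levels $-A<\tau\le T+A$. Shifting this window down by $n_e$ changes the sum of $Y(j,\cdot)$ by exactly $-n_e\kappa T$. Therefore the average of $Y(i,\tau)-Y(j,\tau-n_e)$ over the window is
\[
\bar x_i-\bar x_j+(T/T')\phi_e .
\]
Jensen's inequality and \eqref{eq:lipschitz} give
\[
\cC^*\ge T'\,\cC\big((T/T')\phi\big)\ge T\cC(\phi)-Z^{O(1)} .
\]
Taking $T$ to be a sufficiently large polynomial in $Z$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reduction}
There are constants $C_k$ and $d_k$ such that, if $r\ge1$, $d\ge d_k$ is a power of $4$, and $\log n\ge C_krd\log d$, then
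\[
Q_k(n,\delta^{11r})\ge d^{r/6}.
\]
This remains true if all laws are basic and a probe reveals the entire law of an edge.
\end{lemma}

\begin{proof}
Put $\epsilon=\delta^{11r}$ and $\cB=\delta^{-10r}$. We evaluate $\For_d^r$ using an algorithm for resistance.

Take the cell of Lemma~\ref{lem:forrelation}, with characteristic $H$. Holding its terminals at voltage $v$ is equivalent to using the batteries $\phi^v=\phi+vB\mathbf 1_s$ and then merging the terminals. The co-energy $\cC(\phi^v)$ of the merged network has derivative $H(v)$ in $v$. Consequently
\[
\big|\cC(\phi^1)-\cC(\phi^{-1})-2H(0)\big|\le\delta,\qquad \cC(\phi^{\pm1})\le\cB/2+2\le\cB .
\]
Since $-H(0)$ is within $\eta$ of $\For_d^r$, it suffices to estimate both numbers $\cC(\phi^{\pm1})$ within $0.2$. Apply Lemma~\ref{lem:cover} to each of them. It remains to estimate $\cC^*/T$ within $0.1$.

First make $G^*$ simple by replacing each edge with two edges in series, of weight $2w_e$ and basic law $h_e(2v)/2$. This preserves its terminal behavior. For large $C_k$, the result has at most $n$ vertices. Let $R_0$ be its ordinary resistance, which is known, and let $U(I)$ be its terminal voltage under current $I\ge0$. By Lemma~\ref{lem:assembly}(a), $U$ is increasing and $R_0I\le U(I)\le2R_0I$. Thus
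\[
\cC^*=\int_0^{v^*}U^{-1}(v)\,dv=\int_0^{v^*/R_0}\big(v^*-U(I)\big)_+\,dI,\qquad \cC^*\ge\frac{(v^*)^2}{4R_0}.
\]

For $I>0$, the ratio $U(I)/I$ is the resistance for the basic laws $h_e(Iv)/I$. We can therefore estimate $U$ within relative error $\epsilon$ at the right endpoints of $\lceil1/\epsilon\rceil$ equal subintervals of $[0,v^*/R_0]$. Taking medians of $O(\log(1/\epsilon))$ runs makes all the estimates, for both networks, correct with probability at least $2/3$.

The integrand is monotone and bounded by $v^*$, and each estimate has error at most $2\epsilon v^*$. The resulting Riemann sum therefore differs from $\cC^*$ by at most
\[
3\epsilon(v^*)^2/R_0\le12\epsilon\,\cC^*\le12\epsilon(\cB+0.1)T<0.1\,T .
\]
Each probe can be answered by reading at most one input bit. By \eqref{eq:hard},
\[
d^{r/5}\le O\big(\epsilon^{-1}\log(1/\epsilon)\big)\,Q_k(n,\epsilon)\le O(\delta^{-12r})\,Q_k(n,\epsilon),
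\]
which gives the claim when $d_k$ is large enough.
\end{proof}

\section{Algorithm and Main Result}

We now assemble the estimator. We may assume that $c\ne0$.

\medskip
\noindent\textbf{Algorithm: Multilevel Probing}
\begin{enumerate}
\item INPUT: $G=(V,E,w)$, vectors $b,c$ with zero sum, $k\ge1$, $0<\epsilon\le1/2$, and oracles for the laws.
\item OUTPUT: an estimate of $c^Tx^*$.
\item Compute $\Pi$, $p$, $q$ and the matrix $P$ of Lemma~\ref{lem:sampling}. This uses no probes.
\item Set $S=\lceil2k^2\ln(6k^2/\epsilon^2)\rceil$ and $N=\lceil24k^2/\epsilon^2\rceil$.
\item Repeat $N$ times, independently:
\begin{enumerate}
\item Draw an edge $e$ with probability $p_e^2/\|p\|^2$.
\item Compute $X_S(e)$ by \eqref{eq:mlp}, and record $\|p\|^2X_S(e)/p_e$.
\end{enumerate}
\item RETURN the average of the recorded values.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $k\ge1$ and $0<\epsilon\le1/2$. For every connected weighted graph on at most $n$ vertices and all laws with slopes in $[1/k,k]$, Multilevel Probing makes
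\[
(k\log n)^{O(k^2\log(k/\epsilon))}
\]
probes. With probability at least $2/3$, its result is within $\epsilon\|b\|_*\|c\|_*$ of $c^Tx^*$. The choice of edges to probe depends on neither $b$ nor the laws.
\end{theorem}

\begin{proof}
A recorded value has mean $\ip p{\E X_S}$. By Lemma~\ref{lem:multilevel}, its squared bias as an estimate of $\ip pu$ is at most $\alpha^S\|p\|^2\|u\|^2$. Its second moment is at most
\[
\|p\|^2\sum_e\E X_S(e)^2\le4\|p\|^2\|u\|^2 .
\]
By Lemma~\ref{lem:contraction}, the mean squared error of the average is at most
\[
k^2\big(\alpha^S+4/N\big)\|b\|_*^2\|c\|_*^2\le\tfrac13\epsilon^2\|b\|_*^2\|c\|_*^2 .
\]
Markov's inequality gives the stated accuracy. The number of probes is at most $N(4M)^S$, where $M=O(k^2\log^4n)$. All edges are drawn using only $p$ and $P$.
\end{proof}

Combining this with the reduction gives our main result.

\begin{theorem}\label{thm:main}
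For every $k>1$ there are positive constants $c_1,c_2,\epsilon_0,n_0$ such that, whenever $n\ge n_0$ and $2^{-(\log n)^{0.99}}\le\epsilon\le\epsilon_0$,
\[
(\log n)^{c_1\log(1/\epsilon)}\le Q_k(n,\epsilon)\le(\log n)^{c_2\log(1/\epsilon)} .
\]
The lower bound holds even if all laws are basic and a probe reveals the entire law of an edge.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $b=c=\mathbf 1_s-\mathbf 1_t$ and accuracy $\epsilon/k$. The resistance is at least $\|b\|_*^2/k$ by Lemma~\ref{lem:contraction}, so the relative error is at most $\epsilon$.

For the lower bound, put $\epsilon_0=\delta^{11}$ and let $r\ge1$ be the largest integer with $\epsilon\le\delta^{11r}$. Then $r=\Theta_k(\log(1/\epsilon))$, and in particular $r=O((\log n)^{0.99})$. Let $d$ be the largest power of $4$ not exceeding $(\log n)^{0.005}$. For large $n$ the hypotheses of Lemma~\ref{lem:reduction} hold, and
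\[
Q_k(n,\epsilon)\ge Q_k(n,\delta^{11r})\ge d^{r/6}=(\log n)^{\Omega_k(\log(1/\epsilon))}. \qedhere
\]
\end{proof}

Theorem~\ref{thm:upper} also gives a data structure, if real arithmetic and sampling from a stored table have unit cost. In polynomial time we store $L_0^+$, $\Pi$, $P$ and, for each pair $s,t$, the distribution in step 5(a). A law can then be replaced in constant time, as long as its slopes stay in $[1/k,k]$. For fixed $k$ and $\epsilon$, and constant-time oracles, any resistance can be estimated in polylogarithmic worst-case time. Each query uses fresh randomness, so the updates may depend on earlier answers.

For linear laws, known amortized bounds are $n^{2/3+o(1)}$ under insertions and deletions \cite{CGHPS} and $n^{o(1)}$ under insertions \cite{GKPZZ}. Those structures allow the graph itself to change, which ours does not.

\section{Concluding Remarks}

For fixed nonlinearity, and in the stated range of $\epsilon$, we have determined the probe complexity of resistance up to a constant factor in the exponent. The result is asymptotic. We have made no attempt to improve the constants, and our $\epsilon_0$ is very small.

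The dependence on $k$ remains open. Our upper bound has an exponent polynomial in $k$, while our lower bound uses only slopes close to $1$. We also do not know the probe complexity when all laws are promised to be linear. The unknown edges in our construction are linear, but the known kinks are what evaluate the gates and restore the signal between levels.

Finally, our hard instances are weighted graphs built from lattices of growing dimension, and planar graphs might need fewer probes. It would also be useful to sample from a matrix as in Lemma~\ref{lem:sampling} after only nearly linear preprocessing.

\end{document}
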